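# A Short Proof of the Regret Bound for AdaLip

Claude

*Autonomous unpublished manuscript*

**Abstract**
AdaLip, introduced by Ioannou, Tagaris and Stafylopatis, scales the learning rate of gradient descent by a moving average of inverse Lipschitz estimates. Its main guarantee is a regret bound, originally derived from four lemmas, two geometric series and a summation by parts. We prove this bound from first principles in two short steps. First, the learning rates can be raised to a fixed floor without changing any iterate that enters the regret. Second, the regret of each round is bounded by an expression that telescopes as it stands. The proof gives a slightly better constant. It also covers vanishing gradients, which the original statement allows but the original argument does not handle.

**Keywords** Online learning · Stochastic optimization · Adaptive learning rate · Regret · Potential function

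## 1 Introduction

Neural networks are usually trained by variants of Stochastic Gradient Descent (SGD). At iteration $t$ a batch of samples defines a loss $f_t$, and the weights move against its gradient $g_t$:

$$w_{t+1}=w_t-A_tg_t. \tag{1}$$

Adaptive methods compute the learning rate $A_t$ from the gradients observed so far. A standard measure of their performance is the regret against the best fixed weights $w^*$:

$$R(T)=\sum_{t=1}^{T}\big[f_t(w_t)-f_t(w^*)\big]. \tag{2}$$

AdaLip [1] chooses $A_t$ by comparing consecutive gradients, and its main theorem [1, Theorem 1] is an explicit bound on $R(T)/T$. This paper gives a simpler proof of that theorem. The only facts about convexity that we use are the subgradient inequality and the non-expansiveness of Euclidean projection.

## 2 Related Work

The closest earlier work, apart from [1], is that of Zinkevich [2]. For convex losses, a domain of diameter $D$ and non-increasing learning rates, his argument gives

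$$R(T)\le \frac{D^2}{2A_T}+\frac12\sum_{t=1}^T A_t\|g_t\|^2; \tag{3}$$

see [3, 4] for this form. The usual derivation expands the squared distance to $w^*$, sums by parts, bounds each distance by $D$ and telescopes the remaining coefficients. Recent work follows the same route [5, Lemma 3.3 and Corollary 4.5]. Bansal and Gupta [6] organize such proofs around potential functions, using a scaled squared distance for constant learning rates.

Monotonicity of the learning rate is central to this analysis. Reddi, Kale and Kumar [7] showed, using periodic linear losses, that Adam can have linear regret when monotonicity fails. AdaBound [8] controls the learning rates by clipping them, which changes the algorithm. AdaLip enforces monotonicity through a condition on a parameter $c_t$. The proof in [1] rederives a version of Eq. 3 and combines it with two-sided bounds on the moving average. We know of no other proof of the AdaLip theorem.

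Several of our ingredients are known. The one-step inequality is that of [2]. Our potential differs from the one in [6] by a change of sign and a shift by the squared diameter. The shift builds in the cancellation behind Abel's inequality, and we claim no priority for this elementary device. It is also known that the learning rate is irrelevant in the last round and in rounds with zero gradient; both facts are noted in [5]. We use them to clip the learning rates in the analysis only.

This paper contributes the following:

- A proof of the AdaLip bound with no auxiliary lemma, no geometric series and no summation by parts.
- The observation that AdaLip's learning rates can be clipped from below without affecting the regret. This replaces the lower bound on the moving average and remains valid when gradients vanish.
- Two examples, independent of the proof, showing that conditions on $c_t$ left implicit in [1] cannot be dropped.

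## 3 Theoretical Analysis

### 3.1 Preliminaries

Let $\mathcal F\subseteq\mathbb R^d$ be a non-empty closed convex set and let $\Pi$ be the Euclidean projection onto it. The choice $\mathcal F=\mathbb R^d$ gives the unprojected update of Eq. 1. As in the proof in [1], the losses $f_t$ are convex and $g_t$ is a gradient or subgradient of $f_t$ at $w_t$.

Fix $w_1\in\mathcal F$, $\alpha_0>0$, $\gamma\in(0,1)$ and positive numbers $c_t$, which may depend on the gradients. Starting from $g_0=0$ and $S_0=1$, AdaLip computes

$$q_t=\frac{\|g_{t-1}\|}{\|g_t-g_{t-1}\|+c_t},\qquad S_t=\gamma S_{t-1}+(1-\gamma)q_t, \tag{4}$$

and updates the weights by

$$\alpha_t=\frac{\alpha_0}{\sqrt t},\qquad A_t=\alpha_tS_t,\qquad w_{t+1}=\Pi(w_t-A_tg_t). \tag{5}$$

Note that $S_t\ge\gamma^t>0$. The condition imposed in [1] is, for $t\ge2$,

$$c_t\ge\frac{(1-\gamma)\|g_{t-1}\|}{\left(\sqrt{\frac{t}{t-1}}-\gamma\right)S_{t-1}}-\|g_t-g_{t-1}\|. \tag{6}$$

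### 3.2 Bounding the Regret

**Theorem 1** *Let $T>1$, $0<M\le G$ and $w^*\in\mathcal F$ with $\|w^*\|\le r$. For every $t\le T$, suppose that $\|w_t\|\le r$ and that either $g_t=0$ or $M\le\|g_t\|\le G$. Suppose that Eq. 6 holds for $2\le t\le T$, and let $\underline c$ and $\overline c$ be the smallest and largest of $c_1,\dots,c_T$. Then*

$$\frac{R(T)}{T}\le\frac{2r^2(2G+\overline c)}{\alpha_0M(1-\gamma)\sqrt T}+\frac{G^2\alpha_0}{\sqrt T}\max\left\{1,\frac{G}{\underline c}\right\}. \tag{7}$$

The proof in [1] takes $c_t$ non-decreasing [1, Eq. A.3]. Then $\underline c=c_1$ and $\overline c=c_T$, so Eq. 7 implies the published inequality

$$\frac{R(T)}{T}\le\frac{2r^2(2G+c_T)}{\alpha_0M(1-\gamma)\sqrt T}+\frac{G^2\alpha_0}{\sqrt T}\left(1+\frac{G}{c_1}\right). \tag{8}$$

If the hypotheses hold for all $T$ and the non-decreasing sequence $c_t$ is bounded, it follows that

$$\frac{R(T)}{T}\le\mathcal O\left(\frac1{\sqrt T}\right)\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{R(T)}T\le0. \tag{9}$$

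This is the asymptotic conclusion of [1], in the one-sided sense usual for regret [4, Chap. 1]. When the regret is non-negative, the limit exists and equals zero. The conditions on $c_t$ are examined in Sect. 4.2, and all proofs are given in Appendix A.

### 3.3 Motivation

A bound such as Eq. 3 needs a lower bound on the learning rate, but only in rounds where the weights can move. In AdaLip a non-zero gradient $g_t$ enters the numerator of $q_{t+1}$, so it keeps the *next* rate $A_{t+1}$ above a fixed floor. By monotonicity, $A_t$ is above the floor too. Before the last round, every rate below the floor therefore multiplies a zero gradient and can be raised freely.

Summation by parts is usually needed because $\|w_t-w^*\|^2$ enters the bound for round $t$ with a positive coefficient that grows with $t$. We track $h_t=4r^2-\|w_t-w^*\|^2$ instead. This quantity is also non-negative, but it enters with a minus sign. The growth of the coefficient now works in our favor and can be discarded.

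## 4 Discussion and Future Work

### 4.1 Comparison with Earlier Proofs

Table 1 lists the steps that change. Lemmas 3, 4 and 5 of [1] amount to the subgradient inequality, the triangle inequality and a rearrangement of Eq. 6. Each takes one line in our proof.

**Table 1** The steps in which the two proofs differ

| Step | Proof in [1] | Present proof |
|---|---|---|
| Upper bound on the rate | Unroll $S_t$ and sum a geometric series | An average is at most its largest term |
| Lower bound on the rate | Bound every $q_i$ and sum a geometric series | Keep one term of $S_{t+1}$ |
| Distance terms | Sum by parts, bound the distances, telescope | Telescope |
| Zero gradients | Not covered | Covered by the floor |

One could shorten the proof in [1] by quoting Eq. 3. This only moves the summation by parts into the citation, and direct substitution still does not give the theorem. If $g_t=0$ for all $t\ge n$, then $S_T=\gamma^{T-n}S_n$, so the term $D^2/(2A_T)$ grows exponentially. With bounded $c_t$, the same example violates the lower bound in [1, Lemma 2]. The floor removes this difficulty. When $g_{T-1}\ne0$ it is inactive, and our proof runs with the original rates.

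### 4.2 The Role of $c_t$

The statement in [1] mentions neither monotonicity nor boundedness of $c_t$. Its proof uses the first to reach Eq. 8 and the second, tacitly, to reach Eq. 9. Neither can simply be omitted.

**Proposition 1** *There are one-dimensional instances with linear losses, satisfying the hypotheses of Theorem 1, in which:*

*(i) $c_t$ is non-decreasing and $R(T)\ge T$ for all $T$, so that Eq. 9 fails;*

*(ii) $c_t$ is not monotone and Eq. 8 fails.*

The example for (i) works for every non-decreasing sequence satisfying Eq. 6, including the running maximum in [1, Eq. A.3]. The experiments in [1] use a small constant $c_t$, which need not satisfy Eq. 6. Finding natural assumptions that give a guarantee for that choice is left for future work.

## 5 Conclusion

The regret bound for AdaLip follows from a floor on the learning rates and a single telescoping sum. The argument recovers the published inequality with a slightly smaller constant. It allows zero gradients and applies, in the form of Eq. 7, to every positive sequence $c_t$ satisfying the original condition.

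## Appendix A Proofs

### Proof of Theorem 1

Put

$$K=\max\left\{1,\frac G{\underline c}\right\},\qquad a=\alpha_T\,\frac{(1-\gamma)M}{2G+\overline c},\qquad B_t=\max\{A_t,a\}\quad(1\le t\le T).$$

*Step 1: the rates $A_t$ may be replaced by $B_t$.* Eq. 6 rearranges to $(1-\gamma)q_t\le\big(\sqrt{t/(t-1)}-\gamma\big)S_{t-1}$, which says exactly that $A_t\le A_{t-1}$. So if $t<T$ and $g_t\neq0$, then

$$A_t\ge A_{t+1}\ge\alpha_{t+1}(1-\gamma)\frac{\|g_t\|}{\|g_{t+1}-g_t\|+c_{t+1}}\ge a.$$

Hence $B_tg_t=A_tg_t$ for all $t<T$. Since $w_{T+1}$ does not enter $R(T)$, we may redefine it so that $w_{t+1}=\Pi(w_t-B_tg_t)$ for all $t\le T$.

The rates $B_t$ are non-increasing. They satisfy $B_t\le K\alpha_t$, because $a\le\alpha_t$ and $S_t$ is a weighted average of the numbers $1,q_1,\dots,q_t$, each at most $K$.

*Step 2: telescoping.* Let $h_t=4r^2-\|w_t-w^*\|^2$, so that $h_t\ge0$ for $t\le T$. Projection does not increase the distance to $w^*$, and therefore

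$$h_{t+1}\ge4r^2-\|w_t-w^*-B_tg_t\|^2\ge h_t+2B_t\langle g_t,w_t-w^*\rangle-B_t^2G^2.$$

Set $B_0=B_1$. By convexity, and since $h_t/B_t\ge h_t/B_{t-1}$,

$$f_t(w_t)-f_t(w^*)\le\langle g_t,w_t-w^*\rangle\le\frac{h_{t+1}}{2B_t}-\frac{h_t}{2B_{t-1}}+\frac{G^2K\alpha_0}{2\sqrt t}.$$

Sum over $t\le T$ and use $h_1\ge0$, $h_{T+1}\le4r^2$, $B_T\ge a$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$:

$$R(T)\le\frac{2r^2}{a}+G^2K\alpha_0\sqrt T.$$

Dividing by $T$ gives Eq. 7. □

### Proof of Proposition 1

In both parts take $\mathcal F=[-r,r]$, $w_1=0$, $f_t(w)=g_tw$ with $g_t\ge0$, and $w^*=-r$. The gradients are fixed in advance, so Eqs. 4 and 6 do not involve $r$.

(i) Let $g_t=2$ for odd $t$ and $g_t=1$ for even $t\ge2$. Let $c_t$ be any positive non-decreasing sequence satisfying Eq. 6. Such sequences exist because the right side of Eq. 6 does not involve $c_t$. For even $t$,

$$q_{t+1}=\frac1{1+c_{t+1}}\le\frac1{1+c_t}=\frac{q_t}2.$$

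Using $(1-\gamma)q_t=S_t-\gamma S_{t-1}$ and $A_t\le A_{t-1}$, we obtain

$$S_{t+1}\le\gamma S_t+\frac{S_t-\gamma S_{t-1}}2\le\left[\Big(\gamma+\frac12\Big)\sqrt{\frac t{t-1}}-\frac\gamma2\right]S_{t-1}.$$

The bracket tends to $(1+\gamma)/2<1$, so the terms $S_t$ with odd index are summable. Since $A_t\le\alpha_0S_t$ and $A_t$ is non-increasing, $\sigma=\sum_{t\ge1}A_t$ is finite. Choose $r=2\sigma+1$. Then $-2\sigma\le w_t\le0$ for all $t$, and each round contributes $g_t(w_t+r)\ge1$ to the regret.

(ii) Fix $T\ge3$ and take $\alpha_0=G=M=1$, $\gamma=\frac12$ and $r=3$. Let $g_t=1$ for $1\le t\le T-2$ and $g_{T-1}=g_T=0$. Let $c_1=c_T=1$ and $c_t=2^t$ for $1<t<T$.

Then $S_1=\frac12$ and $q_T=0$. For $2\le t\le T$ we have $q_t\le2^{-t}\le S_{t-1}/2$, and hence $S_t\le\frac34S_{t-1}$. Thus $A_t$ decreases, so Eq. 6 holds, and $\sum_{t\le T}A_t\le2$. It follows that $w_t\ge-2$ and $R(T)\ge T-2$. Eq. 8 would give $R(T)\le110\sqrt T$, which is false for large $T$. □
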